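# Patch-level Routing in Mixture-of-Experts Provably Saves a Quadratic Factor in Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture-of-experts layer with patch-level routing (pMoE) lets each expert process only $l$ of the $n$ patches of an input. Chowdhury et al. (2023) proved that two-layer convolutional experts reach test error $\epsilon$ from $\tilde O(l^8p^{12}\delta^6/\epsilon^{16})$ samples, where $p$ counts the clusters of irrelevant patterns and $\delta$ is an inverse separation. We improve this bound to $\tilde O(l^2\sqrt\delta/\epsilon)$ and remove the cluster assumption. We then prove that the single-expert convolutional neural network (CNN) needs $\tilde\Omega(n^2\sqrt\delta/\epsilon)$ samples under one-pass gradient training, whatever its width, batch sizes and learning rates. The same lower bound, with $l$ in place of $n$, shows that our guarantee is optimal up to logarithms for such training. At small target error, pMoE therefore saves a factor $(n/l)^2$ on the hard distribution, even when the samples spent on its routers are counted.

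## 1. Introduction

Mixture-of-experts (MoE) lowers the cost of large networks by evaluating only part of the model on each part of the input (Shazeer et al., 2017; Riquelme et al., 2021). Under *expert-choice routing* (Zhou et al., 2022), every expert has a router that selects a few patches for it.

Chowdhury et al. (2023) gave the first generalization analysis of this architecture. In their model, one patch determines the label and the other $n-1$ are irrelevant. Their sufficient sample sizes scale as $l^8$ for pMoE and $n^8$ for a CNN, which suggests a saving of $(n/l)^8$. As they point out, a comparison of two sufficient conditions does not prove a gap. This leaves the following question:

<p align="center"><i>How many samples do pMoE and its single-expert counterpart really need, and how large is the gap between them?</i></p>

We answer it for separately trained routers and one-pass training. Our contributions are:

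**1. A sharper guarantee under weaker assumptions.** The last iterate of stochastic gradient descent (SGD) has error at most $\epsilon$ after $\tilde O(l^2\sqrt\delta/\epsilon)$ samples, with $\tilde O(l^8\delta^2)$ neurons. Neither bound depends on the patch dimension or on the number of irrelevant patterns.

**2. A matching lower bound at every width.** The CNN needs $\tilde\Omega(n^2\sqrt\delta/\epsilon)$ samples. The proof does not linearize the network, so it covers feature learning as well as kernel-like training.

**3. An end-to-end separation.** On one and the same distribution, pMoE including its router training uses fewer samples than the CNN by a factor $\tilde\Omega(\min\{(n/l)^2,\sqrt\delta/\epsilon\})$.

## 2. Related Works

**Mixture-of-Experts.** The closest work is Chowdhury et al. (2023), whose architecture, data model and router training we adopt. Chowdhury et al. (2024; 2026) analyze pruning and quantization of experts in related settings. Chen et al. (2022) prove an advantage of sample-wise routing on clustered data. Ghosh et al. (2026) show that sparse sample-wise routing does not improve worst-case least-squares rates. That finding is consistent with ours, since we study gradient training and routers that discard patches. We know of no earlier improvement of the 2023 bound in its data model, and of no lower bound for it.

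**Optimization and generalization analyses of neural networks.** The 2023 analysis builds on Li & Liang (2018). Ji & Telgarsky (2020) *assume* a neural tangent kernel margin $\gamma$, attained by a uniformly bounded separator. They bound the average error of the SGD iterates using $\tilde O(1/(\gamma^2\epsilon))$ samples and $\tilde O(\gamma^{-8})$ neurons. We follow their comparator argument. What it needs here is a separator, and we construct one with optimal $L^2$ norm up to logarithms.

To pass to the last iterate, we use earlier iterates as comparators. This idea is due to Shamir & Zhang (2013); see Attia et al. (2025) and Schliserman & Koren (2026) for fast rates on convex losses.

Our lower bound borrows the signal–noise decomposition of Cao et al. (2022) and Kou et al. (2023), and the latter's idea of reflecting the test noise. Those works show constant test error at low signal-to-noise ratio, for small initializations and step sizes. Ours restricts neither, and it captures the dependence on $\epsilon$ and $\delta$.

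## 3. Problem Formulation

Training samples $(x,y)$ are drawn i.i.d. from a distribution $\mathcal D$. The input consists of patches $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$, and $y\in\{\pm1\}$. Write $[u]_+=\max(u,0)$, $\sigma_1=1$ and $\sigma_2=-1$.

### 3.1 Neural Network Models

**(I) Separate-training pMoE.** The $m$ neurons are split as evenly as possible into two experts $E_1,E_2$. Expert $s$ has a gating kernel $\bar w_s$. It receives the set $J_s(x)$ of the $l$ indices with the largest scores $\langle\bar w_s,x^{(j)}\rangle$, with ties broken by a fixed rule. For hidden weights $W=(w_r)_{r\le m}$, the output is

$$f(W,x)=\sum_{s=1}^2\sum_{r\in E_s}\frac{a_r}{l}\sum_{j\in J_s(x)}[\langle w_r,x^{(j)}\rangle]_+ .\tag{1}$$

**(II) CNN single-expert counterpart.** This is (1) with $l=n$, so that every neuron sees every patch.

For both models, $\operatorname{err}(W)=\mathbb P_{\mathcal D}[yf(W,x)\le0]$.

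### 3.2 Training Algorithms

The output weights $a_r\sim\mathcal N(0,1)$ are frozen. The hidden weights start from $w_r^{0}\sim\mathcal N(0,I_d/m)$, and all these draws are independent. The ReLU derivative at zero is taken to be one.

**(I) Routers.** The routers make one pass, in $T_r$ equal batches with learning rate $\eta_r$, over $N_r$ separate samples with the linear loss $-y\langle\bar w_1-\bar w_2,\sum_jx^{(j)}\rangle$. The result is

$$\bar w_s=\bar w_s^{0}+\sigma_s\eta_rT_r\hat\mu,\qquad \hat\mu=\frac1{N_r}\sum_{i=1}^{N_r}y_i\sum_{j=1}^n x_i^{(j)}.$$

**(II) Experts and CNN.** With the routers fixed, we run SGD on $\ell(z)=\log(1+e^{-z})$, using one fresh sample per step:

$$W_{t+1}=W_t-\eta\nabla_W\,\ell(y_tf(W_t,x_t)),\qquad 0\le t<T.\tag{2}$$

**(III) One-pass gradient methods.** The lower bound applies to a larger class. Split $N$ samples in advance into batches numbered $0,1,\dots$, of any sizes, and let $t(i)$ be the batch of sample $i$. A *one-pass gradient method* has iterates

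$$W_t=W_0+\sum_{i:\,t(i)<t}\alpha_{i,t}\,y_i\nabla f(W_{t(i)},x_i).\tag{3}$$

The coefficient $\alpha_{i,t}\ge0$ is nondecreasing in $t$. Otherwise it is an arbitrary function of the initialization and of batches $0,\dots,t-1$. The Gaussian initialization $W_0$ may have any positive variance.

This class contains mini-batch SGD with any decreasing differentiable margin loss, adaptive scalar learning rates, norm clipping and heavy-ball momentum. In particular, it contains (2) and the expert and CNN training of Chowdhury et al. (2023).

## 4. Theoretical Results

### 4.1 Key Findings At-a-glance

**(I) The number of irrelevant patterns does not enter the guarantee.** Only their separation from the discriminative patterns does.

**(II) The worst-case sample complexity is quadratic in the number of patches a neuron sees.** Table 1 gives the rates.

**(III) The routers are paid for once.** Their cost does not depend on $\epsilon$, whereas the factor $n^2$ for the CNN multiplies $\sqrt\delta/\epsilon$.

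*Table 1. Requirements for error $\epsilon$, up to logarithmic factors.*

| | Chowdhury et al. (2023) | Our upper bound | Our lower bound |
|---|---|---|---|
| pMoE expert samples | $l^8p^{12}\delta^6/\epsilon^{16}$ | $l^2\sqrt\delta/\epsilon$ | $l^2\sqrt\delta/\epsilon$ |
| pMoE neurons | $l^{10}p^{12}\delta^6/\epsilon^{16}$ | $l^8\delta^2$ | – |
| pMoE iterations | $l^4p^6\delta^3/\epsilon^8$ | $l^2\sqrt\delta/\epsilon$ | – |
| CNN samples | $n^8p^{12}\delta^6/\epsilon^{16}$ | $n^2\sqrt\delta/\epsilon$ | $n^2\sqrt\delta/\epsilon$ |

### 4.2 Data Model Assumptions and Rationale

**Class-discriminative patterns.** The label is uniform. There are unit vectors $o_1,o_2$ with $\delta_d=\langle o_1,o_2\rangle\in(-1,1)$. When $y=\sigma_s$, one patch of $x$, in an arbitrary position, equals $o_s$.

**Class-irrelevant patterns.** The multiset of the other $n-1$ patches is the *background*. It is independent of $y$. Its members are unit vectors $q$ with $|\langle o_s,q\rangle|\le\delta_r<1$ for $s=1,2$.

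Set
$$\delta=\frac1{1-\max(\delta_d^2,\delta_r^2)}.$$
Let $l^*-1$ be the largest number of patches $q$ in one background with $|\langle o_1-o_2,q\rangle|>(1-\delta_d)/2$.

**Relation to the earlier model.** Chowdhury et al. (2023) also require the irrelevant patterns to lie in $p$ sets of diameter $O(\sqrt{(1-\delta_r^2)/(dp^2)})$. Our upper bounds drop this requirement. Our hard distribution meets it, with exponentially many singleton sets.

### 4.3 Main Theoretical Results

Throughout, $c$ and $C$ denote positive absolute constants, and $\zeta\in(0,1/2)$ is a failure probability. Tildes hide polylogarithmic factors in $n,m,\delta,1/\epsilon,1/\zeta$.

#### 4.3.1 Generalization Guarantee of Separate-training pMoE

Call the routers *discriminative* if, almost surely, $o_s$ is sent to expert $s$ whenever it is present. The next statement is essentially Lemma 4.1 of Chowdhury et al. (2023). We include it to account for the routers' samples.

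**Lemma 4.1 (Discriminative routers).** *Suppose that*
$$N_r\ge \frac{Cn^2\log(2/\zeta)}{(1-\delta_d)^2},\qquad \eta_rT_r>\frac{16\max_s\|\bar w_s^0\|}{1-\delta_d}.$$
*With probability at least $1-\zeta$, the trained routers are discriminative for every $l\ge l^*$.*

**Theorem 4.2 (Generalization guarantee of pMoE).** *Fix any discriminative routers and $\epsilon\in(0,1)$. Let $L=C_0\log(mnT/\zeta)$, where $C_0$ is a sufficiently large absolute constant. Suppose that*
$$m\ge L^{30}l^8\delta^2,\qquad T\ge \frac{L^{11}l^2\sqrt\delta}{\epsilon},\qquad \eta=\frac1{2mL^8}.$$
*With probability at least $1-\zeta$, the last iterate of (2) satisfies $\operatorname{err}(W_T)\le\epsilon$.*

Thus $\tilde O(l^2\sqrt\delta/\epsilon)$ samples and $\tilde O(l^8\delta^2)$ neurons suffice. We have not optimized the powers of $L$.

**Theorem 4.3 (Generalization guarantee of CNN).** *Theorem 4.2 holds for the CNN with $n$ in place of $l$.*

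#### 4.3.2 Sample Complexity Lower Bounds

**Theorem 4.4 (Lower bound for CNN).** *There are absolute constants $c_0,C_1>0$ with the following property. Let $\delta\ge C_1$, $n\ge C_1\log(n\delta)$ and $0<\epsilon\le1/32$. There is a distribution as in Section 4.2, with this $\delta$, with $\delta_d=0$, $l^*=3$ and $d\le n^2\sqrt\delta$, such that for every width $m\ge1$ and every one-pass gradient method using*
$$N\le\frac{c_0\,n^2\sqrt\delta}{\epsilon\,\log^{5/2}(n\delta)}$$
*samples, with probability at least $0.9$ every iterate of the CNN has error greater than $\epsilon$.*

Because the conclusion covers all iterates at once, early stopping does not help.

**Corollary 4.5 (Optimality of Theorem 4.2).** *Let $\delta\ge C_1$, $n\ge l\ge C_1\log(l\delta)$ and $0<\epsilon\le1/32$. There are a distribution and discriminative routers for which, at every width, every one-pass gradient method with $N\le c_0l^2\sqrt\delta/(\epsilon\log^{5/2}(l\delta))$ leaves all iterates of pMoE with error above $\epsilon$, with probability at least $0.9$.*

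**Sample-complexity gap between CNN and pMoE.** On the distribution of Theorem 4.4, Lemma 4.1 and Theorem 4.2 show that pMoE with any $l\ge3$ succeeds from
$$\tilde O\big(n^2+l^2\sqrt\delta/\epsilon\big)$$
samples in total. The CNN needs $\tilde\Omega(n^2\sqrt\delta/\epsilon)$. The saving is $\tilde\Omega((n/l)^2)$ as soon as $\sqrt\delta/\epsilon\ge(n/l)^2$. Moreover, the worst-case sample complexities of the CNN and of experts behind discriminative routers have ratio $\tilde\Theta((n/l)^2)$. The correct exponent is therefore $2$, rather than the $8$ suggested by the earlier bounds.

**The gap concerns gradient training.** It cannot be information-theoretic. For a patch $z$ of one positive sample, consider the rule "predict $+1$ if $x$ contains $z$". It is always correct when $z=o_1$, and is correct with probability $1/2$ otherwise. Exact patch matching thus identifies $o_1$ from $O(\log(n/\zeta))$ samples.

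## 5. Conclusion

For one-pass gradient training, this paper determines the worst-case sample complexity of separately trained pMoE experts and of their CNN counterpart, up to logarithms. The result turns a comparison of upper bounds into a proved separation.

Several questions remain. We do not treat joint training or claim that the width is optimal. The lower bound uses high-dimensional patches and does not cover multiple passes or a trained output layer. Corollary 4.5 uses explicitly chosen discriminative routers, so it does not rule out a better rate for particular trained ones.

# Appendix

## A. Preliminaries

Norms of weight matrices are Frobenius norms, and $u\wedge b=\min(u,b)$. For the iteration (2), put
$$\ell_t(W)=\ell(y_tf(W,x_t)),\qquad v_t=-\ell'(y_tf(W_t,x_t)).$$
The loss is convex and 1-Lipschitz, and $0\le v_t\le\ell_t(W_t)\wedge1$. Since patches are unit vectors, $\|\nabla f\|\le\|a\|$ and $f(\cdot,x)$ is $\|a\|$-Lipschitz.

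For the upper bound, define
$$\rho=L^{-2},\qquad R=L^{3/2}l\delta^{1/4},\qquad \mathcal B=\{W:\|W-W_0\|\le R/\sqrt m\}.$$
Taking $C_0$ large makes $L$ exceed any required constant. It also makes $e^{-cL}$ smaller than any required power of $\zeta/(mnT)$.

## B. Proof Sketch

**Step 1 (A localized separator).** The tangent features contain a nonnegative function that is at least $1/4$ at $o_s$ and at most $1/(8l)$ on all other admissible patches. Its squared norm is $O(\sqrt{\delta\log(8l)})$ (Lemma E.1).

**Step 2 (Convergence and generalization).** Comparison with this separator bounds the cumulative loss by $\tilde O(l^2\sqrt\delta)$ (Lemmas E.2 and E.3). Comparison with earlier iterates then controls the last one (Lemma E.4).

**Step 3 (Decoys limit the signal).** In the hard distribution, an $O(\epsilon)$ fraction of the backgrounds contain two patches close to $o_1$ or $o_2$. A CNN that handles them can gain a large output gap between $o_1$ and $o_2$ only by putting weight on these rare samples (Lemma F.2).

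**Step 4 (Rare samples inject noise).** The same samples carry many copies of a few random patches. Unless $\tilde\Omega(n^2\sqrt\delta)$ such samples are averaged, the noise they leave in the weights exceeds that gap (Lemma F.3).

## C. Proof of Lemma 4.1

The background is independent of the label, so $\mathbb E\hat\mu=(o_1-o_2)/2$. Each summand of $\hat\mu$ has norm at most $n$, which gives $\mathbb E\|\hat\mu-\mathbb E\hat\mu\|\le n/\sqrt{N_r}$. By the bounded differences inequality, with probability at least $1-\zeta$,
$$\|\hat\mu-\mathbb E\hat\mu\|\le\frac{n\big(1+\sqrt{2\log(1/\zeta)}\big)}{\sqrt{N_r}}\le\frac{1-\delta_d}{16}.$$

Hence $\bar w_s/(\eta_rT_r)$ is at distance less than $(1-\delta_d)/8$ from $\sigma_s(o_1-o_2)/2$. It gives $o_s$ a score above $3(1-\delta_d)/8$. It gives a score below that value to every $q$ with $|\langle o_1-o_2,q\rangle|\le(1-\delta_d)/2$. So at most $l^*-1$ patches tie with or outrank $o_s$. ∎

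## D. Proofs of Theorems 4.2–4.4 and Corollary 4.5

**Proof of Theorem 4.2.** With probability at least $1-\zeta/2$, the initialization satisfies Lemma E.2, which provides a set $\mathcal G$ of samples. Fix such an initialization. With probability at least $1-\zeta/4$, all $T$ training samples lie in $\mathcal G$. Conditionally on this event, they are i.i.d. from $\mathcal D'=\mathcal D(\cdot\mid\mathcal G)$.

By Lemma E.4, with conditional probability at least $1-\zeta/4$, the error of $W_T$ under $\mathcal D'$ is at most $\epsilon/2$. Its error under $\mathcal D$ is then at most $\epsilon/2+\zeta/(4T)\le\epsilon$. ∎

**Proof of Theorem 4.3.** When $l=n$, all routers are discriminative and (1) is the CNN. ∎

**Definition D.1 (Hard distribution).** Put $L_0=\log(n\delta)$, $\tau=\delta^{-1/2}$, $\kappa=\sqrt{1-\tau^2}$, and
$$K=\lceil16L_0\rceil,\qquad \nu=\Big\lfloor\frac{n-3}K\Big\rfloor,\qquad M=\Big\lfloor\frac{c_1n^2\sqrt\delta}{L_0^{5/2}}\Big\rfloor,\qquad D=C_2KM.$$
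We choose the integer $C_2$ large, then $c_1$ small, then $C_1$ large. In particular,
$$1\le M\le e^{K/8},\qquad \nu\ge n/(2K),\qquad \kappa\ge3/4,\qquad D+4\le n^2\sqrt\delta.$$

Let $o_1,o_2,e,e_0$ be an orthonormal basis of $\mathbb R^4$, and work in $\mathbb R^4\oplus\mathbb R^D$. The *decoys* are $q_s^\pm=\kappa o_s\pm\tau e$. Draw the background independently of the label, as follows.

- With probability $1-32\epsilon$ it is *common*, and consists of $n-1$ copies of $e_0$.
- With probability $32\epsilon$ it is *rare*. Draw a uniform type $s\in\{1,2\}$ and independent uniform vectors $\xi_1,\dots,\xi_K\in\{\pm D^{-1/2}\}^D$. The background consists of $q_s^+$, $q_s^-$, $\nu$ copies of each $\xi_h$, and $n-3-K\nu$ copies of $e_0$.

This distribution has $\delta_d=0$, $\delta_r=\kappa$ and $l^*=3$. Its separation parameter is $1/\tau^2=\delta$.

**Proof of Theorem 4.4.** Take $c_0=c_1/6400$, so that $32\epsilon N\le M/100$. Work on the event of Lemma F.1, which has probability at least $0.9$.

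Suppose that some iterate has error at most $\epsilon$. Lemmas F.2 and F.3 give a number $A\ge0$ with
$$c\Big(\nu\sqrt{Km}+\frac{\nu^2\sqrt K}{M}\,mA\Big)\le C\big(\sqrt m+\tau L_0\,mA\big),\tag{4}$$
where $c,C$ do not depend on $c_1$ or $C_1$. On the other hand, for an absolute constant $c'>0$,
$$\nu\sqrt K\ge c'C_1,\qquad \frac{\nu^2\sqrt K}{M}\ge\frac{n^2}{4K^{3/2}M}\ge\frac{c'\tau L_0}{c_1}.$$
For small $c_1$ and large $C_1$, this contradicts (4). ∎

**Proof of Corollary 4.5.** Take the hard distribution with $l$ patches. Append $n-l$ copies of a unit vector $e_1$ in a new orthogonal direction, and set $\bar w_s=o_s-e_1$. The original patches have nonnegative scores, and the appended ones have score $-1$. Both experts therefore receive exactly the original $l$ patches. The routers are discriminative and (1) is the CNN on those patches, so Theorem 4.4 applies. ∎

## E. Lemmas Used to Prove Theorem 4.2

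**Lemma E.1 (Localized separator).** *Let $\Lambda=\sqrt{2\delta\log(8l)}$ and $h(u)=\int_\Lambda^{2\Lambda}\sin(\lambda u)\,d\lambda$. For $g\sim\mathcal N(0,I_d)$ and unit vectors $o,z$ with $\langle o,z\rangle=t$, define*
$$\chi(t)=t\,\mathbb E\big[h(\langle g,o\rangle)\,\mathbf 1\{\langle g,z\rangle\ge0\}\big].$$
*Then $|h|\le\Lambda$ and $\mathbb E\,h(\langle g,o\rangle)^2\le4\Lambda$. Moreover, $\chi\ge0$, $\chi(1)\ge1/4$, and $\chi(t)\le1/(8l)$ whenever $1-t^2\ge1/\delta$.*

*Proof.* Let $\varphi$ be the standard normal density. Since $|h(u)|\le\min(\Lambda,2/|u|)$, we have
$$\mathbb Eh^2\le\varphi(0)\int_{\mathbb R}\min(\Lambda^2,4/u^2)\,du=8\varphi(0)\Lambda\le4\Lambda.$$

Let $F(s)=\int_0^\infty\sin(su)\varphi(u)\,du$. Write $\langle g,o\rangle=tu+\sqrt{1-t^2}\,u'$, where $u=\langle g,z\rangle$ and $u'$ is an independent standard normal. Averaging over $u'$ and then $u$ gives
$$\chi(t)=\int_\Lambda^{2\Lambda}e^{-\lambda^2(1-t^2)/2}\;\lambda tF(\lambda t)\,\frac{d\lambda}\lambda.$$

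Integration by parts gives $F'(s)=\varphi(0)-sF(s)$. Also $|F'(s)|\le\int_0^\infty u\varphi(u)\,du=\varphi(0)$. Hence $0\le sF(s)\le2\varphi(0)<1$ for all real $s$. It follows that
$$0\le\chi(t)\le e^{-\Lambda^2(1-t^2)/2},$$
and the right side is at most $1/(8l)$ when $1-t^2\ge1/\delta$.

Solving the differential equation gives, for $s\ge2$,
$$sF(s)=s\varphi(0)\int_0^se^{(u^2-s^2)/2}du\ge s\varphi(0)\int_0^se^{-s(s-u)}du=\varphi(0)(1-e^{-s^2})\ge0.39.$$
Since $\Lambda\ge2$, we obtain $\chi(1)\ge0.39\log2>1/4$. ∎

**Lemma E.2 (Initialization).** *With probability at least $1-\zeta/2$, we have $\|a\|^2\le2m$, and there are $W^*$ and a set $\mathcal G$, depending on the initialization but not on the expert training samples, such that*
$$m\|W^*-W_0\|^2\le CL^{5/2}l^2\sqrt\delta=CR^2/\sqrt L,\qquad \mathcal D(\mathcal G)\ge1-\frac\zeta{4T}.$$
*For every $(x,y)\in\mathcal G$, we have $\ell(yf(W^*,x))\le1/T$ and*
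$$|f(W',x)-f(W,x)-\langle\nabla f(W,x),W'-W\rangle|\le\rho/2\qquad\text{for all }W,W'\in\mathcal B.\tag{5}$$

*Proof.* Put $g_r=\sqrt m\,w_r^0$. Let $a_*\approx0.674$ be the median of $|a_r|$, and let $\beta_r=\mathbf 1\{|a_r|\ge a_*\}/a_r$. Then $|\beta_r|\le3/2$, and $a_r\beta_r$ is a fair Bernoulli variable. Define
$$U_r=\sigma_s\frac{32\,l\,\beta_r}{|E_s|}\,h(\langle g_r,o_s\rangle)\,o_s\quad(r\in E_s),\qquad W^*=W_0+2LU.$$

Note that $\Lambda\le\sqrt{\delta L}$. Gaussian tail bounds and Hoeffding's inequality show that, with probability at least $1-\zeta/4$,
$$\|a\|^2\le2m,\qquad \max_r|a_r|\le\sqrt L,\qquad \sum_s\sum_{r\in E_s}h(\langle g_r,o_s\rangle)^2\le5m\Lambda.$$
The last inequality gives $m\|U\|^2\le Cl^2\Lambda$. This proves the norm bound, and in particular $W^*\in\mathcal B$.

Let $\omega=(R^2/m)^{1/3}$. Define $\mathcal G$ as the set of $(x,y)$ satisfying:

- (a) $y\langle\nabla f(W_0,x),U\rangle\ge1$;
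- (b) $|f(W_0,x)|\le L$;
- (c) for each $j$, at most $2m\omega$ neurons have $|\langle g_r,x^{(j)}\rangle|\le\omega$.

Fix a sample that obeys the data model and is routed discriminatively. The left side of (a) has mean
$$16\,y\sum_s\sigma_s\sum_{j\in J_s(x)}\chi(\langle o_s,x^{(j)}\rangle)\ge16\Big(\frac14-l\cdot\frac1{8l}\Big)=2.$$
Indeed, the expert with $\sigma_s=y$ receives $o_s$, and its other terms are nonnegative. For the other expert $s'$, every patch satisfies $1-\langle o_{s'},x^{(j)}\rangle^2\ge1/\delta$. The left side of (a) is a sum of $m$ independent terms bounded by $Cl\Lambda/m$. So (a) fails with probability at most $\exp(-cm/(l\Lambda)^2)$.

Given $W_0$, the value $f(W_0,x)$ is a centered Gaussian with variance at most $\max_j\sum_r\langle w_r^0,x^{(j)}\rangle^2$. This is at most $2$ except with probability $ne^{-cm}$. So (b) fails with probability at most $ne^{-cm}+2e^{-L^2/4}$. By the Chernoff bound, (c) fails with probability at most $ne^{-m\omega/3}$.

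These probabilities sum to at most $\zeta^2/(16T)$. By Fubini's theorem and Markov's inequality, $\mathcal D(\mathcal G^c)\le\zeta/(4T)$ with probability at least $1-\zeta/4$.

Now let $(x,y)\in\mathcal G$. At any point of $\mathcal B$, at most $R^2/\omega^2=m\omega$ neurons have moved by more than $\omega/\sqrt m$. By (c), on each patch at most $4m\omega$ neurons have different activations at $W$ and $W'$. Only these contribute to the linearization error on that patch, each by at most $|a_r|\|w_r'-w_r\|$. Apply Cauchy–Schwarz, average over patches, and add the two experts. The left side of (5) is at most
$$2\sqrt L\,\sqrt{4m\omega}\,\frac{2R}{\sqrt m}=8\sqrt L\,R^{4/3}m^{-1/6}\le8L^{-5/2}\le\rho/2.$$

Finally, (a), (b) and (5) give $yf(W^*,x)\ge L-1$. The loss is therefore at most $e^{1-L}\le1/T$. ∎

In the next two lemmas, the initialization satisfies Lemma E.2 and the samples are i.i.d. from $\mathcal D'=\mathcal D(\cdot\mid\mathcal G)$.

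**Lemma E.3 (Cumulative loss).** *All iterates $W_0,\dots,W_T$ lie in $\mathcal B$, and $\sum_{t<T}\ell_t(W_t)\le T\epsilon/64$. For every $W\in\mathcal B$ and $t<T$,*
$$\|W_{t+1}-W\|^2-\|W_t-W\|^2\le2\eta\big[\ell_t(W)-\ell_t(W_t)+\rho v_t\big].\tag{6}$$

*Proof.* Suppose $W_t\in\mathcal B$. The left side of (6) equals
$$-2\eta v_ty_t\langle\nabla f(W_t,x_t),W-W_t\rangle+\eta^2v_t^2\|\nabla f(W_t,x_t)\|^2.$$
By (5) and convexity of $\ell$, the first term is at most $2\eta[\ell_t(W)-\ell_t(W_t)+\rho v_t/2]$. The second is at most $\eta L^{-8}v_t\le\eta\rho v_t$. This proves (6) at time $t$.

Take $W=W^*$ and use $v_i\le\ell_i(W_i)$. As long as $W_0,\dots,W_{t-1}\in\mathcal B$,
$$\|W_t-W^*\|^2+2\eta(1-\rho)\sum_{i<t}\ell_i(W_i)\le\|W_0-W^*\|^2+2\eta\le\frac{R^2}{4m}.$$
The triangle inequality gives $W_t\in\mathcal B$, which closes the induction. The first inequality at $t=T$ gives
$$\sum_{t<T}\ell_t(W_t)\le CL^{21/2}l^2\sqrt\delta\le T\epsilon/64.\qquad∎$$

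**Lemma E.4 (Last iterate).** *With probability at least $1-\zeta/4$, the error of $W_T$ under $\mathcal D'$ is at most $\epsilon/2$.*

*Proof.* Put $\gamma=\epsilon/16$ and $H_*=L^5/\gamma\le T$. For $0\le j<T$, define
$$H_j=T-j,\qquad b_j=\max\{1,H_j/H_*\},\qquad \gamma_j=\gamma\Big(2-\frac{\log H_j}L\Big)\in[\gamma,2\gamma].$$
Let $\mathcal L_b(W)=\mathbb E_{\mathcal D'}[\ell(yf(W,x))\wedge b]$. By Lemma G.1, with probability at least $1-2Te^{-L}\ge1-\zeta/4$, the following hold for all $j$:
$$\sum_{t=j}^{T-1}\big(\ell_t(W_j)\wedge b_j\big)\le(1+\rho)H_j\mathcal L_{b_j}(W_j)+L^3b_j,\tag{7}$$
$$(1-\rho)\sum_{t=j}^{T-1}\mathcal L_{b_j}(W_t)\le\sum_{t=j}^{T-1}\big(\ell_t(W_t)\wedge b_j\big)+L^3b_j.\tag{8}$$

Call $j$ *low* if $\mathcal L_{b_j}(W_j)\le\gamma_j$. For $j=0$, Lemma E.3 bounds the right side of (8) by $(1/4+\rho)T\gamma$. Since $b_t\le b_0$, a low index exists. Let $j$ be the last one, and write $H=H_j$ and $b=b_j$. Let $X$ be the left side of (7). Since $H\gamma\le L^5b$, we have $X\le3L^5b$.

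We claim that
$$Y_t:=\sum_{i=j}^{t-1}\big(\ell_i(W_i)\wedge b\big)\le\frac{1+\rho}{1-\rho}X\qquad(j\le t\le T).\tag{9}$$
This is trivial at $t=j$. Step $i$ changes $f$ on any input by at most $2m\eta v_i=L^{-8}v_i$. So (9) at time $t$ implies
$$\sup_x|f(W_t,x)-f(W_j,x)|\le L^{-8}Y_t\le4L^{-3}b\le\rho b.\tag{10}$$
For $t<T$, it follows that
$$\ell_t(W_j)-\ell_t(W_t)\le(1+\rho)\big(\ell_t(W_j)\wedge b\big)-\big(\ell_t(W_t)\wedge b\big).$$
This is immediate if $\ell_t(W_j)\le b$. Otherwise the right side is at least $\rho b$, and (10) applies. Now sum (6) over times $j,\dots,t$ with $W=W_j$, using $v_i\le\ell_i(W_i)\wedge b$. We get $0\le(1+\rho)X-(1-\rho)Y_{t+1}$, which proves (9) by induction.

Suppose that $H\ge H_*$. Then $L^3b=\rho H\gamma\le\rho H\gamma_j$, and (7)–(9) give
$$\sum_{t=j}^{T-1}\mathcal L_b(W_t)\le(1+7\rho)H\gamma_j.$$
No $t>j$ is low, and $b\ge b_t$ for those $t$. The same sum is therefore at least
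$$\sum_{t=j+1}^{T-1}\gamma_t=(H-1)\gamma_j+\frac\gamma L\sum_{i=1}^{H-1}\log\frac Hi\ge(H-1)\gamma_j\Big(1+\frac1{4L}\Big),$$
where we used $\log(H/i)\ge1-i/H$. As $1/H\le\rho=L^{-2}$, these two bounds are incompatible for large $L$.

Hence $H<H_*$ and $b=1$. By (10) at $t=T$, any sample misclassified by $W_T$ has loss at least $\ell(1)>1/4$ at $W_j$. The error of $W_T$ under $\mathcal D'$ is thus at most $4\mathcal L_1(W_j)\le8\gamma=\epsilon/2$. ∎

## F. Lemmas Used to Prove Theorem 4.4

Multiplying all hidden weights by a positive number changes neither $\nabla f$ nor the error. We may therefore assume $w_r^0\sim\mathcal N(0,I_d)$. We also absorb the factor $1/n$ of $\nabla f$ into the coefficients in (3).

For any iterate, define
$$\psi(q)=\sum_ra_r[\langle w_r,q\rangle]_+,\qquad \Delta=\psi(o_1)-\psi(o_2),\qquad u_{rs}=\langle w_r,o_s\rangle,\qquad z_r=\langle w_r,e\rangle.$$
Let $\phi(u,z)=[\tau|z|-\kappa|u|]_+$ and $P_s=\sum_ra_r\phi(u_{rs},z_r)$. The identity $[u+z]_++[u-z]_+=2[u]_++[|z|-|u|]_+$ gives
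$$\psi(q_s^+)+\psi(q_s^-)=2\kappa\,\psi(o_s)+P_s.\tag{11}$$

A superscript $0$ denotes the value at initialization. Put
$$S=\|a\|^2,\qquad \Gamma=\sum_{r,s}a_r^2\min\Big\{1,\frac{\tau|z_r^0|}{|u_{rs}^0|}\Big\},\qquad Q_s=\{r:\sigma_sa_r\in[1,2],\ u_{rs}^0\ge1\}.$$
Let $\Pi$ be the projection onto $\mathbb R^D$. The vector $g=S^{-1/2}\sum_ra_r\Pi w_r^0$ is standard Gaussian. For a rare training sample $i$ with noise patches $\xi_{i1},\dots,\xi_{iK}$, let
$$\pi_{ih}=\sum_ra_r^2\,\mathbf 1\{\langle w_r,\xi_{ih}\rangle\ge0\},\qquad\text{evaluated at }W_{t(i)}.$$

**Lemma F.1 (A good event).** *There is an absolute constant $m_0$ such that, if $32\epsilon N\le M/100$, the following hold together with probability at least $0.9$.*

1. *$cm\le S\le Cm$, $\ \sum_r|a_rz_r^0|\le Cm$, and $|\Delta^0|+|P_1^0|+|P_2^0|\le C\sqrt m$.*
2. *$\Gamma\le Cm\tau\log(1/\tau)$.*
3. *If $m\ge m_0$, then $|Q_1|,|Q_2|\ge m/100$.*
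4. *At most $M$ training samples are rare, and each of them has $\sum_h\pi_{ih}\ge KS/4$.*
5. *The matrix with columns $g$ and $\sqrt D\,\xi_{ih}$, over all rare $i$ and all $h$, has smallest singular value at least $\sqrt D/2$.*

*Proof.* The variables $\Delta^0$ and $P_s^0$ are centered with variance $O(m)$. Markov's inequality gives the upper bounds in item 1. The lower bound follows from the chi-squared estimate $\mathbb P[S\le cm]\le(ec)^{m/2}$.

The ratio $z_r^0/u_{rs}^0$ is Cauchy, so its absolute value exceeds $x$ with probability at most $1/x$. Therefore
$$\mathbb E\Gamma\le2m\int_0^1\min(1,\tau/x)\,dx=2m\tau\big(1+\log(1/\tau)\big),$$
and Markov's inequality gives item 2. Each neuron belongs to $Q_s$ independently with probability greater than $0.02$, which gives item 3. We choose the constants so that items 1–3 fail with total probability at most $0.05$.

The expected number of rare samples is at most $M/100$. So more than $M$ occur with probability at most $0.01$.

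Condition on the initialization, on the batches before $t(i)$, and on sample $i$ being rare. Then $W_{t(i)}$ is fixed, and the $\xi_{ih}$ are independent and symmetric. The variables $\pi_{ih}/S\in[0,1]$ are therefore independent, with mean at least $1/2$. By Hoeffding's inequality, their average is below $1/4$ with probability at most $e^{-K/8}$. A union bound over $i$ costs $32\epsilon Ne^{-K/8}\le0.01$.

For item 5, generate the noise patches of the first $M$ rare samples in advance, whether or not they are used. Together with $g$, they form a $D\times(1+KM)$ matrix of independent Gaussian or Rademacher entries. For large $C_2$, Lemma G.2 gives the bound with probability at least $0.99$. Deleting unused columns preserves it. ∎

From now on, assume this event and fix any iterate $W_t$ with $\operatorname{err}(W_t)\le\epsilon$. Write $\alpha_i=\alpha_{i,t}$, with $\alpha_i=0$ for samples not yet used. Let $A$ be the sum of $\alpha_i$ over rare samples. Let $A_s$ be the sum over common samples containing $o_s$.

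Let $V$ be the sum of $\psi$ over the patches of a fresh background. Both labels are classified correctly with this background exactly when $V\in I:=(-\psi(o_1),-\psi(o_2))$. Hence $\operatorname{err}(W_t)\ge16\epsilon\,\mathbb P[V\notin I\mid\text{rare}]$, and
$$\mathbb P[V\notin I\mid\text{rare}]\le1/16.\tag{12}$$
In particular, $I$ is a nonempty interval, and its length is $\Delta>0$.

**Lemma F.2 (Decoys limit the signal).** *$\Delta\le C(\sqrt m+\tau L_0\,mA)$.*

*Proof.* By (12), there is a choice of noise patches for which both decoy types give $V\in I$. Subtracting the two values and using (11), we get $|2\kappa\Delta+P_1-P_2|<\Delta$. Since $\kappa\ge3/4$,
$$\Delta\le2(|P_1|+|P_2|).\tag{13}$$

A common sample has a component along $o_s$ only through its discriminative patch, and has none along $e$. A rare sample has at most three patches with a component along $o_s$. Its only components along $e$ are $+\tau$ and $-\tau$. So (3) gives
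$$u_{rs}=u_{rs}^0+a_r(\sigma_sc_{rs}+c'_{rs}),\quad 0\le c_{rs}\le A_s,\quad |c'_{rs}|\le3A,\quad |z_r-z_r^0|\le|a_r|A.\tag{14}$$
Here $c_{rs}$ is the total coefficient of those common samples containing $o_s$ for which neuron $r$ was active on $o_s$.

*Case 1: $m<m_0$ or $A>1/6$.* By (14) and item 1 of Lemma F.1,
$$|P_s|\le\tau\sum_r|a_rz_r|\le C\tau m(1+A).$$
Under either condition this is at most $C(\sqrt m+\tau mA)$. Inequality (13) completes this case.

*Case 2: $m\ge m_0$ and $A\le1/6$.* The coefficients in (3) are nondecreasing in time, so the total rare coefficient was at most $1/6$ at all earlier times. Applying (14) at those times shows that every $r\in Q_s$ always had $u_{rs}\ge1-6A\ge0$. Thus $c_{rs}=A_s$ for $r\in Q_s$.

For every neuron, the quantity
$$\sigma_sa_r\big([u_{rs}^0+\sigma_sa_rc_{rs}]_+-[u_{rs}^0]_+\big)$$
is nonnegative. For $r\in Q_s$ it equals $a_r^2A_s\ge A_s$. The terms $c'_{rs}$ change $\Delta$ by at most $6SA$. Therefore $\Delta\ge\Delta^0+m(A_1+A_2)/100-6SA$, which gives
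$$m(A_1+A_2)\le C(\Delta+\sqrt m+mA).\tag{15}$$

Next, for $u^0\ne0$ we have
$$|\phi(u,z)-\phi(u^0,z^0)|\le\tau|z-z^0|+\min\Big\{1,\frac{\tau|z^0|}{|u^0|}\Big\}|u-u^0|.\tag{16}$$
To see this, first replace $z$ by $z^0$, at a cost of $\tau|z-z^0|$. If $\kappa|u^0|\le\tau|z^0|$, use that $\phi$ is $\kappa$-Lipschitz in $u$. Otherwise $\tau|z^0|/|u^0|<\kappa\le1$, so $\phi(u^0,z^0)=0$ and $\phi(u,z^0)\le\tau|z^0|\,[1-|u|/|u^0|]_+$. In both cases (16) follows.

Combining (14) and (16),
$$|P_1|+|P_2|\le C\sqrt m+2\tau SA+\Gamma(A_1+A_2+3A).$$
By (13), (15) and item 2 of Lemma F.1,
$$\Delta\le C\sqrt m+C\tau\log(1/\tau)\,(\Delta+\sqrt m+mA).$$
For large $C_1$, the coefficient $C\tau\log(1/\tau)$ is at most $1/2$. Move the term in $\Delta$ to the left and use $\log(1/\tau)\le L_0$. ∎

**Lemma F.3 (Rare samples inject noise).** *$\Delta\ge c\big(\nu\sqrt{Km}+\nu^2\sqrt K\,mA/M\big)$.*

*Proof.* Let $\theta=\sum_ra_r\Pi w_r$. By (3),
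$$\theta=\sqrt S\,g+\nu\sum_{i\text{ rare}}\alpha_iy_i\sum_h\pi_{ih}\xi_{ih}.$$
Item 5 of Lemma F.1, followed by item 4 and Cauchy–Schwarz, gives
$$\|\theta\|^2\ge\frac14\Big(DS+\nu^2\sum_{i\text{ rare}}\alpha_i^2\sum_h\pi_{ih}^2\Big)\ge\frac14\Big(DS+\frac{\nu^2KS^2A^2}{16M}\Big).\tag{17}$$

Draw a fresh rare background with value $V$. Let $V'$ be its value after every $\xi_h$ is replaced by $-\xi_h$. Since $[u]_+-[-u]_+=u$,
$$V-V'=\nu\sum_h\langle\theta,\xi_h\rangle.$$
This is a Rademacher sum with variance $\nu^2K\|\theta\|^2/D$. By Lemma G.3, its absolute value is at least $\frac\nu2\sqrt{K/D}\,\|\theta\|$ with probability at least $3/16$.

By (12) and symmetry, both $V$ and $V'$ lie in $I$ with probability at least $7/8$. The two events intersect, so
$$\Delta\ge\frac\nu2\sqrt{K/D}\,\|\theta\|.$$
Substitute (17), $S\ge cm$ and $D=C_2KM$. ∎

## G. Auxiliary Lemmas

The following facts are standard.

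**Lemma G.1.** *Let $X_t\in[0,b]$ be a finite adapted sequence with conditional means $\mu_t$, and let $\rho\in(0,1]$. Each of the following holds with probability at least $1-e^{-L}$:*
$$\sum X_t\le(1+\rho)\sum\mu_t+\frac{bL}\rho,\qquad (1-\rho)\sum\mu_t\le\sum X_t+\frac{bL}\rho.$$

*Proof.* By convexity, the conditional mean of $e^{\pm\rho X_t/b}$ is at most $\exp((e^{\pm\rho}-1)\mu_t/b)\le\exp((\pm\rho+\rho^2)\mu_t/b)$. Apply Markov's inequality to the resulting supermartingales. ∎

**Lemma G.2** (Vershynin, 2018, Theorem 4.6.1, special case). *Let a $D\times k$ matrix have independent entries, each standard Gaussian or Rademacher. For $u\ge0$, its smallest singular value is at least $\sqrt D-C(\sqrt k+u)$ with probability at least $1-2e^{-u^2}$.*

**Lemma G.3.** *If $Z$ is a linear combination of independent Rademacher variables, then $\mathbb P\big[|Z|\ge\frac12\sqrt{\mathbb EZ^2}\big]\ge3/16$.*

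*Proof.* We have $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Apply the Paley–Zygmund inequality to $Z^2$. ∎
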